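# The detection boundary for observation noise in an ergodic diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small an observation noise can be and still be detected from $n$ observations, at step $h\to0$, of a $d$-dimensional ergodic diffusion with unknown periodic coefficients. If the drift is $s$-Hölder and the diffusion matrix is $(s+1)$-Hölder, the minimax detection boundary for the noise variance is
$$\frac h{\sqrt n}+\Big(\frac{h^2}{n^2+nh^{-d/2}}\Big)^{\frac{2s+4}{4s+8+d}},$$
for every sampling scheme and without logarithmic factors. The first term is the parametric rate, previously attained under the condition $nh^2\to0$. It is the boundary for all schemes if and only if $d\le4(s+1)$. In higher dimensions, noise-free diffusions can imitate a noisy Brownian motion, and optimal tests use the near self-intersections of the path. For $d<4(s+1)$ we also give a test with a standard normal null limit under any sampling scheme.

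## 1 Introduction

Let $X$ be the $d$-dimensional diffusion
$$\mathrm dX_t=b(X_t)\,\mathrm dt+c^{1/2}(X_t)\,\mathrm dw_t,$$
where $w$ is a Wiener process. The coefficients $b$ and $c$ are unknown and $\mathbf Z^d$-periodic, so that $X$ modulo $\mathbf Z^d$ is ergodic. The data are
$$Y_i=X_{ih}+e_i,\qquad i=0,\dots,n,$$
where the $e_i$ are i.i.d. centred errors with covariance matrix $\Lambda$, and $h=h_n$ satisfies $h\to0$ and $nh\to\infty$. We look for the smallest $\rho$ for which one can test
$$H_0:\Lambda=O\qquad\text{against}\qquad H_1(\rho):\operatorname{tr}\Lambda\ge\rho .$$

Nakakita and Uchida [15] posed this testing problem because its answer decides which estimator of the coefficients should be trusted. On their wind data, the fits with and without noise differ by an order of magnitude. They gave a nonparametric test, valid when $nh^2\to0$, and showed in [16, Theorem 6] that it has nontrivial power when $\Lambda$ is of order $h/\sqrt n$. Tests on a fixed time interval, where the drift is negligible, are studied in [1] and [5]. For estimation in the presence of noise, see [8] and [10].

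These results leave open whether a sampling condition is needed, and what happens without one. There is a reason to expect an obstruction: a diffusion with small-scale structure biases high-frequency estimators much as noise does [17]. The question is whether such a diffusion can deceive every test.

We show that, with $\beta=s+2$, the detection boundary is
$$\rho_n=\frac h{\sqrt n}+\Big(\frac{h^2}{N}\Big)^{2\beta/(4\beta+d)},\qquad N=n^2+nh^{-d/2}. \tag{1}$$
For $d\ge3$ and small $\delta$, about $N\delta^d$ pairs of observations lie within distance $\delta$ on the torus. The term $n^2$ counts returns after a long time, and $nh^{-d/2}$ counts returns within a few steps. Each kind of return needs its own test. The lower bound comes from distorting a Brownian motion by a random volume-preserving diffeomorphism. The distortion acts exactly as i.i.d. noise until the path revisits a place.

The closest results concern independent data. The exponent $4\beta/(4\beta+d)$ is familiar from quadratic functionals [6, 18] and from variance estimation in random-design regression. From the latter we borrow close-pair statistics [14] and the idea that a rough random function can imitate noise [19]. Aronow and Lopatto [3] show that this exponent can fail for $\beta>1$ when the design density is rough. Here it is attained because the invariant density automatically has smoothness $\beta-1$. Our short-return test combines the block-switch symmetry of Markov chains [7] with Smolyak's tensor construction [20], and our comparison of filters uses Hilbert's projective metric, as in [4].

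Section 2 fixes notation and assumptions, and Section 3 states the results. Section 4 gives examples, Section 5 concludes, and Section 6 contains the proofs.

## 2 Differences, notations and assumptions

### 2.1 One-sided differences

Fix a non-integer $s>0$ and put $\gamma=s+1$, $\beta=s+2$ and $r=\lceil\beta\rceil$. All our statistics are built from
$$F_i=\sum_{l=0}^r(-1)^l\binom rlY_{i-l},\qquad G_i=\sum_{l=0}^r(-1)^l\binom rlY_{i+l}.$$
The only error that they share is $e_i$, so the noise contributes $\operatorname{tr}\Lambda$ to the mean of $F_i\cdot G_i$. Differencing removes the smooth part of the drift.

### 2.2 Notations and assumptions

1. $\|\cdot\|_q$ is the Hölder norm of order $q$ on $\mathbf R^d$. For integer $q$ it is the $C^q$ norm.
2. Functions on $\mathbf T^d=\mathbf R^d/\mathbf Z^d$ are identified with periodic functions. The invariant density of $X$ on $\mathbf T^d$ is $\nu$, and $\nu(\varphi)=\int_{\mathbf T^d}\varphi\nu$.
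3. $K$ is an even real Schwartz function such that $\int K(x)e^{-i\xi\cdot x}\mathrm dx$ equals $1$ for $|\xi|\le1$ and $0$ for $|\xi|\ge2$. We put $K_\delta=\delta^{-d}K(\cdot/\delta)$, and $K_\delta^{\rm per}$ is its periodisation.
4. $C$ is a positive constant that depends only on $d$, $s$, $M$ and fixed choices such as $K$. Inequalities are asserted for large $n$.

Let $M\ge M_0(d)$, where $M_0(d)$ is a sufficiently large constant. We assume the following.

- **(A1)** $b$ and $c$ are periodic, $\|b\|_s\le M$, $\|c\|_{s+1}\le M$ and $c\ge M^{-1}I_d$.
- **(A2)** $X_0$ has density $\nu$ on $[0,1)^d$.
- **(A3)** The $e_i$ are i.i.d., centred and independent of $X$, and $\mathbf E|e_0|^4\le M(\operatorname{tr}\Lambda)^2$. Their law is otherwise unknown.
- **(AH)** $h\to0$ and $nh\to\infty$.

## 3 Main results

### 3.1 Detection boundary

The minimax testing risk is
$$\mathcal R_n(\rho)=\inf_\psi\Big\{\sup_{H_0}\mathbf E\psi+\sup_{H_1(\rho)}\mathbf E(1-\psi)\Big\}.$$
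The infimum is over all tests based on $Y_0,\dots,Y_n$, and the suprema are over all models satisfying (A1)–(A3).

**Theorem 3.1.1.** *Under (AH), with $\rho_n$ given by (1),*
$$\lim_{A\to\infty}\limsup_{n\to\infty}\mathcal R_n(A\rho_n)=0,\qquad \lim_{A\to0}\liminf_{n\to\infty}\mathcal R_n(A\rho_n)=1.$$

**Corollary 3.1.2.** *The boundary is of order $h/\sqrt n$ if and only if*
$$\liminf_{n\to\infty}\big\{(nh^{2\gamma})^{-1}+n^{4\beta-d}h^{2d}\big\}>0.$$
*This holds for every scheme satisfying (AH) if and only if $d\le4(s+1)$.*

The upper bound uses three statistics. Below, "ave" denotes the average over all $i$ for which the summand is defined. The first statistic is
$$T_1=\operatorname{ave}_i\,F_i\cdot G_i .$$

The second uses returns after a long time. With $m=\lfloor n/4\rfloor$, $I=\{r,\dots,r+m-1\}$ and $I'=I+2m$, let
$$T_2=\frac1{2m^2}\sum_{i\in I}\sum_{j\in I'}K^{\rm per}_\delta(Y_i-Y_j)\,(F_i-F_j)\cdot(G_i-G_j),\qquad \delta=(h/n)^{2/(4\beta+d)}.$$

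The third uses returns within a few steps, and is needed only when $h^{-2\gamma}\le n\le h^{-d/2}$. Fix $\theta\in(1,2\gamma/\beta)$ and put
$$\varepsilon=(nh^{2\gamma})^{-1/(4\beta+d)}\in[\sqrt h,1],\qquad \varepsilon_j=2^{\theta j}\varepsilon,\qquad J=\max\{j:\varepsilon_j\le1\},$$
$$\mathcal K(u,v)=K_\varepsilon(u)K_1(v)+\sum_{j=1}^JK_{\varepsilon_j}(u)\,(K_{2^{-j}}-K_{2^{1-j}})(v).$$
Let $\zeta\ge0$ be smooth, compactly supported and equal to $1$ on the unit ball. Set $\tilde Y=Y/\sqrt h$, $k=r+1$, $p=k+3$ and $\mathcal T=\{0,k,k+1,p,p+k,p+k+1\}$. Define
$$W_i=\mathcal K\big(\tilde Y_i-\tilde Y_{i+p},\,\tilde Y_{i+k+1}-\tilde Y_{i+p+k+1}\big)\prod_{l\in\mathcal T}\zeta(\tilde Y_{i+l}-\tilde Y_{i+k+2}),$$
$$T_3=\operatorname{ave}_i\,F_i\cdot(G_i-G_{i+p})\,W_i .$$
The weight $W_i$ selects stretches in which the path travels twice between the same two points. Without noise the two trips are exchangeable given the past. With noise, only the first trip shares an error with $F_i$.

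Let $A_0\ge1$ be the constant of Proposition 6.4.2. The test that attains the boundary is as follows.

| Sampling scheme | Reject $H_0$ when |
|---|---|
| (i) $nh^{2\gamma}\le A_0$ | $T_1\ge\sqrt A\,\rho_n$ |
| (ii) $nh^{2\gamma}>A_0$ and $n\ge h^{-d/2}$ | $T_2\ge\sqrt A\,\rho_n$ or $T_1\ge h^2/2$ |
| (iii) $nh^{2\gamma}>A_0$ and $n<h^{-d/2}$ | $T_3\ge\sqrt A\,\rho_n$ or $T_1\ge h^2/2$ |

### 3.2 A test without a sampling condition

Suppose that $d<4(s+1)$, which is always true for $d\le4$. Fix $\tau$ with $\max(2,d/2)<\tau<2\gamma$. Write $\Delta_iY=Y_{i+1}-Y_i$ and $\hat\nu=m^{-1}\sum_{j\in I'}K^{\rm per}_\delta(\cdot-Y_j)$, and put
$$V_1=\operatorname{ave}_i(\Delta_{i-1}Y\cdot\Delta_iY)^2,\qquad V_2=\frac1m\sum_{i\in I}\hat\nu(Y_i)^2(\Delta_{i-1}Y\cdot\Delta_iY)^2,\qquad v_r=\binom{4r-4}{2r-2},$$
$$Z_n=\begin{cases}T_1\sqrt{n/(v_rV_1)}&\text{if }n\le h^{-\tau},\\ T_2\sqrt{2m/(v_rV_2)}&\text{if }n>h^{-\tau}.\end{cases}$$
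Reject $H_0$ if $Z_n$ exceeds the upper $\alpha$ point of $N(0,1)$. When $n>h^{-\tau}$, reject also if $T_1\ge h^2/2$. This test does not depend on $M$.

**Theorem 3.2.1.** *Assume (A1)–(A3), (AH) and $d<4(s+1)$, with $b$ and $c$ fixed. Under $H_0$, $Z_n\to N(0,1)$ in law and the rejection probability tends to $\alpha$. If $\sqrt n\operatorname{tr}\Lambda_n/h\to\infty$, the rejection probability tends to $1$.*

## 4 Examples

### 4.1 Case of low dimension

Let $c=I_d$ and $b=-\nabla U$, with $U$ smooth, periodic and nonconstant. By reversibility, under $H_0$,
$$\mathbf E[\Delta_0Y\cdot\Delta_1Y]=-h^2\nu(|b|^2)+o(h^2).$$
A noisy Brownian motion gives $-\operatorname{tr}\Lambda$. Statistics based on adjacent increments, such as that of [15], therefore see a spurious noise variance of order $h^2$. This is negligible against $h/\sqrt n$ only if $nh^2\to0$. For $d\le4$, Theorem 3.2.1 removes this restriction for every $s$.

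### 4.2 Case of high dimension

Let $s=1/2$, $d=8$ and $n\asymp h^{-t}$. Then $\rho_n\asymp h^{\kappa(t)}$, with the following exponents.

| $t$ | $(1,3]$ | $[3,4]$ | $[4,8]$ | $[8,\infty)$ |
|---|---|---|---|---|
| $\kappa(t)$ | $1+t/2$ | $5(6+t)/18$ | $5(1+t)/9$ | $1+t/2$ |

As the record grows, the parametric rate is first lost and then regained.

More generally, if $d\ge5$ and $2<t\le d/2$, the parametric rate fails whenever $s<t/2-1$. So in these dimensions the exponent $2$ in the condition $nh^2\to0$ cannot be raised for all Hölder drifts, whatever test is used.

## 5 Conclusion

Formula (1) says when a diffusion can be distinguished from a diffusion plus noise. Up to dimension $4(s+1)$, ignorance of the coefficients never affects the rate. Beyond that dimension it can, and the loss is set by the number of near self-intersections of the path.

The results have three limits of scope. The coefficients are periodic, with known smoothness. The noise law is a nuisance parameter, and the law used to prove the second term of the lower bound is bounded and symmetric, not Gaussian. Finally, we determine the optimal rate but not the optimal constant.

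## 6 Proofs

Except in Section 6.7, all $o(\cdot)$ terms are uniform over the model.

### 6.1 Standard facts and variance inequalities

Let $L$, $P_t$ and $p_t$ be the generator, semigroup and transition density. Facts (F1) and (F2) use only the Hölder and ellipticity bounds in (A1), and hold for $0<t\le r+1$.

**(F1)** Gaussian bounds [2]:
$$C^{-1}t^{-d/2}e^{-C|x-y|^2/t}\le p_t(x,y)\le Ct^{-d/2}e^{-|x-y|^2/(Ct)}.$$

**(F2)** Schauder estimates [12, Chapter 5]. For continuous $\psi$, the bounded solution $u(t)=P_tv+\int_0^tP_{t-t'}\psi(t')\,\mathrm dt'$ of $\partial_tu=Lu+\psi$ satisfies
$$\|u(t)\|_\beta\le C\big(\|v\|_\beta+\sup\nolimits_{t'}\|\psi(t')\|_s\big).$$
Also $\|P_{1/4}v\|_\beta\le C\|v\|_\infty$. The case $s>1$ follows by differentiating the equation.

**(F3)** We have $C^{-1}\le\nu\le C$ and $\|\nu\|_\gamma\le C$, by elliptic regularity [9, Chapter 8] for the stationary equation in divergence form. The time-reversed process has transition density $p_t^*(x,y)=\nu(y)p_t(y,x)/\nu(x)$. It is a diffusion with matrix $c$ and drift $b^*=-b+\nu^{-1}\operatorname{div}(c\nu)$ [11]. Since $\|b^*\|_s\le C$, facts (F1) and (F2) apply to it as well.

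**(F4)** By (F1) and Doeblin's theorem, the transition density on $\mathbf T^d$ differs from $\nu(y)$ by at most $Ct^{-d/2}e^{-t/C}$, for all $t>0$.

Define the forward and backward $\sigma$-fields
$$\mathcal F_i=\sigma(X_t,\ t\le ih;\ e_j,\ j\le i),\qquad \mathcal B_i=\sigma(X_{ih}\bmod\mathbf Z^d;\ X_t-X_{ih},\ t\ge ih;\ e_j,\ j\ge i).$$
Call $(U_i)$ *local* if $U_i$ is a fixed function of the path and the errors within $C$ steps of $i$, invariant under integer shifts of the path. The average $\bar U$ of $m$ consecutive terms of a local sequence satisfies
$$\operatorname{Var}\bar U\le C\,\mathbf EU_i^2/(mh), \tag{2}$$
$$\mathbf E\bar U^2\le C\,\mathbf EU_i^2/m\qquad\text{if }\mathbf E[U_i|\mathcal F_i]=0\text{ or }\mathbf E[U_i|\mathcal B_i]=0. \tag{3}$$
Inequality (2) follows from (F4). In (3), terms more than $C$ steps apart are orthogonal.

### 6.2 Conditional means of the differences

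Put $\ell=\sqrt h$ and $\eta=\ell^\gamma$. In *rescaled units*, $X_t$ and $e_i$ stand for $X_{ht}/\ell$ and $e_i/\ell$, while $b,c,\nu$ stand for $\ell b(\ell\,\cdot)$, $c(\ell\,\cdot)$ and $\nu(\ell\,\cdot)$. Facts (F1) and (F2) hold in these units, uniformly in $h$.

**Lemma 6.2.1.** *In rescaled units, let $\|\varphi\|_\infty\le1$.*

*(a) $P_{1/2}\varphi=v_1+v_2$, where $\|v_1\|_q\le C_q$ for every $q$ and $\|v_2\|_\beta\le C\eta$.*

*(b) The function $\Gamma\varphi(x)=\mathbf E_x\big[\varphi(X_{r+1/2})\sum_{l=0}^r(-1)^l\binom rlX_l\big]$ satisfies $\|\Gamma\varphi\|_\beta\le C\eta$.*

*The same statements hold for the reversed process.*

*Proof.* Let $L^\circ$ and $P^\circ_t$ correspond to $b^\circ=K*b$ and $c^\circ=K*c$. The top Hölder seminorms of $b$ and $c$ are at most $M\eta$, and all moments of $K$ of positive order vanish. Hence
$$\|b-b^\circ\|_s+\|c-c^\circ\|_s\le C\eta,\qquad \|D^jc^\circ\|_\infty\le C_j\ell^{j\wedge\gamma},\qquad \|D^jb^\circ\|_\infty\le C_j\ell^{(j+1)\wedge\gamma}. \tag{4}$$
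In particular (F2) holds for $L^\circ$ with every non-integer exponent.

Let $u$ and $u^\circ$ be the solutions in (F2) with data $(L,v,\psi)$ and $(L^\circ,v,\psi^\circ)$. Their difference has data $(L,0,(L-L^\circ)u^\circ+\psi-\psi^\circ)$, so
$$\|u(t)-u^\circ(t)\|_\beta\le C\eta\big(\|v\|_\beta+\sup\|\psi^\circ\|_s\big)+C\sup\|\psi-\psi^\circ\|_s. \tag{5}$$
Part (a) follows with $v_1=P^\circ_{1/4}P_{1/4}\varphi$.

For (b), let $Bu=bu+c\nabla u$. By Itô's formula,
$$\omega_v(t)(x):=\mathbf E_x[(X_t-x)v(X_r)]=\int_0^tP_{t'}BP_{r-t'}v(x)\,\mathrm dt'.$$
Moreover $\Gamma\varphi=\sum_l(-1)^l\binom rl\omega_v(l)$ with $v=v_1+v_2$. By (F2), $\|\omega_{v_2}(t)\|_\beta\le C\eta$. Two applications of (5) give $\|\omega_{v_1}(t)-\omega^\circ_{v_1}(t)\|_\beta\le C\eta$, where $\omega^\circ$ and $B^\circ$ are formed with $b^\circ$ and $c^\circ$. It therefore suffices to bound $\partial_t^r\omega^\circ_{v_1}$.

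We have $\partial_t^j\omega_{v_1}^\circ=P_t^\circ B_jP^\circ_{r-t}v_1$, where $B_1=B^\circ$ and $B_{j+1}=L^\circ B_j-B_jL^\circ$. Give $D^ic^\circ$ weight $i$ and $D^ib^\circ$ weight $i+1$. By induction, $B_j$ has order at most $j$, and in each of its terms the order plus the total weight of the coefficient is $2j-1$. Every coefficient of $B_r$ thus has weight at least $r-1\ge\gamma$. By (4), these coefficients and all their derivatives are $O(\eta)$. Hence $\|\partial_t^r\omega_{v_1}^\circ\|_\beta\le C\eta$. ∎

Take $\varphi=1$ and return to the original units. We obtain
$$\bar G_i:=\mathbf E[G_i|\mathcal F_i]=g(X_{ih})+e_i,\qquad \bar F_i:=\mathbf E[F_i|\mathcal B_i]=f(X_{ih})+e_i,$$
where $f$ and $g$ are periodic and
$$\|f\|_\infty+\|g\|_\infty\le Ch^{\beta/2},\qquad \|Df\|_\infty+\|Dg\|_\infty\le C\eta,\qquad \|f\|_\beta+\|g\|_\beta\le C. \tag{6}$$
The corresponding conditional variances are at most $C(h+\operatorname{tr}\Lambda)$. We shall use the decomposition
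$$F_i\cdot G_i=F_i\cdot(G_i-\bar G_i)+(F_i-\bar F_i)\cdot\bar G_i+\bar F_i\cdot\bar G_i, \tag{7}$$
whose first two terms are covered by (3).

### 6.3 Differences and long returns

**Proposition 6.3.1.** $\mathbf E(T_1-\operatorname{tr}\Lambda)^2\le C(h+\operatorname{tr}\Lambda)^2/n+Ch^{2\beta}$.

*Proof.* Apply (3) to the first two terms of (7). The last term is $f\cdot g+e_i\cdot(f+g)+|e_i|^2$, with $f,g$ evaluated at $X_{ih}$. Here $|f\cdot g|\le Ch^\beta$. The variables $e_i\cdot(f+g)+|e_i|^2-\operatorname{tr}\Lambda$ are centred and uncorrelated, with variance at most $C(h+\operatorname{tr}\Lambda)^2$. ∎

**Lemma 6.3.2.** *Let $\varphi_1,\dots,\varphi_4$ be periodic, let $t_j\in[0,1]$, and put $\Phi(v)=\int_{\mathbf T^d}\prod_j\varphi_j(x+t_j\delta v)\,\mathrm dx$. For every monomial $\pi$ of degree at most two,*
$$\Big|\int K(v)\pi(v)\Phi(v)\,\mathrm dv-\pi(0)\Phi(0)\Big|\le C\delta^{2\gamma}\prod_j\|\varphi_j\|_\gamma .$$

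*Proof.* Split $\varphi_j$ into $K_{8\delta}*\varphi_j$ and a remainder bounded by $C\delta^\gamma\|\varphi_j\|_\gamma$, and expand the product. Terms with two or more remainders satisfy the bound. In any other term, shift $x$ so that the remainder, or any one factor if there is no remainder, does not depend on $v$. The term is then a finite combination of functions $e^{i\xi\cdot v}$ with $|\xi|\le3/4$. For these functions the difference is zero. ∎

The statistic $T_2$ depends on two blocks of data, each only up to an integer shift. By (F4), the joint law of the blocks is within $o(1)$ of the product law in total variation. *We treat the two blocks as independent from now on.*

**Proposition 6.3.3.** *Let $\operatorname{tr}\Lambda\le h^2$ and $n\ge h^{-(d\vee3)/2}$. Then*
$$\mathbf ET_2\ge C^{-1}\operatorname{tr}\Lambda-C\delta^{2\beta},\qquad \operatorname{Var}T_2\le C(h^2/n+\delta^{4\beta}).$$
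*Under $H_0$, $|\mathbf ET_2|\le C\delta^{2\beta}$.*

*Proof.* **(Step 1): the mean.** Given $X_{ih}$ modulo $\mathbf Z^d$ and $e_i$, the vectors $F_i$ and $G_i$ are independent. Let $z$ be the difference of two independent errors and write $u=\delta v-z$. Unfolding the periodisation gives
$$2\mathbf ET_2=\mathbf E\int K(v)\int_{\mathbf T^d}\nu(x)\nu(x+u)\,\{f(x+u)-f(x)+z\}\cdot\{g(x+u)-g(x)+z\}\,\mathrm dx\,\mathrm dv .$$
The first bracket equals
$$\int_0^1\{(I_d-Df(x+tu))z+\delta\,Df(x+tu)v\}\,\mathrm dt,$$
and likewise for the second. Each resulting term is a monomial of degree two in $(z,\delta v)$, times four functions bounded in $\|\cdot\|_\gamma$. By Lemma 6.3.2, we may replace integration against $K$ by evaluation at $v=0$. The error is at most $C\delta^{2\gamma}(\operatorname{tr}\Lambda+\delta^2)$.

At $v=0$, the product of the brackets is at least $|z|^2/2$ by (6), and it vanishes under $H_0$. Since $\delta\to0$, both claims on the mean follow.

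**(Step 2): the variance.** Let $U$ be $1$, $F\cdot G$, or a coordinate $F^a$ or $G^a$. Define the random measure $\mu_U(\varphi)=m^{-1}\sum_{i\in I}U_i\varphi(Y_i)$ on $\mathbf T^d$, and define $\mu'_U$ with $I'$ in the same way. In this step $\|\cdot\|$ is the norm of $L^2(\mathbf T^d)$.

Integrating over $X_{ih}$ first gives $\mathbf E[(|\bar F_i|+|\bar G_i|)^j\varphi(Y_i)^2]\le Ch^j\|\varphi\|^2$ for $j\le4$. Then (2), (3) and (7) give the following bounds, up to constants.

| $U$ | $1$ | $F^a$ or $G^a$ | $F\cdot G$ |
|---|---|---|---|
| $\operatorname{Var}\mu_U(\varphi)$, for $\varphi$ of norm one | $1/(mh)$ | $h/m$ | $h^2/m$ |
| modulus of the density of $\mathbf E\mu_U$ | $1$ | $h$ | $h^2$ |

Summing over the $O(\delta^{-d})$ Fourier modes of $K_\delta^{\rm per}$ gives
$$\mathbf E\|K_\delta*\mu_{G^a}\|^2\le C(h^2+h\delta^{-d}/m).$$
Next, expand the following square, and use (F4) and $\|K*K\|_{L^1}\le C$ for the off-diagonal terms:
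$$\mathbf E\|K_\delta*(\mu_1-\mathbf E\mu_1)\|^2\le\frac Cm\Big(\delta^{-d}+\sum_{j\ge1}(jh)^{-d/2}e^{-jh/C}\Big)\le\frac Cm\big(\delta^{-d}+h^{-(d\vee3)/2}\big). \tag{8}$$

Now $2T_2$ is the sum of
$$\mu_{F\cdot G}(K_\delta*\mu_1')-\sum_a\mu_{F^a}(K_\delta*\mu'_{G^a}) \tag{9}$$
and the same expression with the blocks exchanged. For independent $\mu$ and $\mu'$,
$$\operatorname{Var}\mu(K_\delta*\mu')=\mathbf E\operatorname{Var}\big(\mu(K_\delta*\mu')\,|\,\mu'\big)+\operatorname{Var}\mu'(K_\delta*\mathbf E\mu).$$
So the first term of (9) has variance at most $C(h^2/m+h^2\delta^{-d}/m^2)$. The other terms have variance at most $C(h^3/m+h^2\delta^{-d}/m^2)$. Finally, $h^2\delta^{-d}/n^2=\delta^{4\beta}$. ∎

### 6.4 Short returns

For functions in rescaled units, define
$$[u]_q=\inf\{\|u_1\|_q+\ell^{-q}\|u_2\|_\infty:\ u=u_1+u_2\}.$$
This norm is translation invariant and satisfies $[uv]_q\le C[u]_q[v]_q$. Since $\beta<2\gamma$, also $[u]_\beta\le C[u]_{2\gamma}$.

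If $\|u\|_\gamma\le\eta$, the choice $u_1=K_\ell*u$ gives $[u]_{2\gamma}\le C$. We apply this to $\nu-K*\nu$ and to $v_2$ in Lemma 6.2.1(a). Since $p_t(\cdot,z)=P_{1/2}[p_{t-1/2}(\cdot,z)]$ and $p_t(z,\cdot)=\nu\,p_t^*(\cdot,z)/\nu(z)$, we obtain
$$[\nu]_{2\gamma}+[p_t(\cdot,z)]_{2\gamma}+[p_t(z,\cdot)]_{2\gamma}\le C,\qquad 1\le t\le k,\quad z\in\mathbf R^d. \tag{10}$$

**Lemma 6.4.1.** *We have $\|\mathcal K\|_{L^2}^2\le C\varepsilon^{-d}$, and*
$$\Big|\int\mathcal K(x-x',y-y')\,(\zeta u)(x)(\zeta u')(x')(\zeta v)(y)(\zeta v')(y')-\int\zeta^2uu'\int\zeta^2vv'\Big|\le C\varepsilon^{2\beta}[u]_\beta[u']_\beta[v]_{2\gamma}[v']_{2\gamma}.$$

*Proof.* The first bound holds because $\sum_j\varepsilon_j^{-d/2}2^{jd/2}\le C\varepsilon^{-d/2}$ when $\theta>1$.

For the second, normalise the four norms to one. Let $B_1(t)=\int(\zeta u)\,K_t*(\zeta u')$ and $B_1(0)=\int\zeta^2uu'$. Define $B_2$ in the same way from $v$ and $v'$.

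The Fourier transform of $K_t$ equals one on the support of that of $K_{2t}$. So $B_1(t)-B_1(0)$ is unchanged if we subtract from $\zeta u$ and $\zeta u'$ their convolutions with $K_{2t}$. For $t\in[\ell,1]$, Taylor's formula shows that the remainders are $O(t^\beta)$ in $L^2$. The same argument applies to $B_2$, and therefore
$$|B_1(t)-B_1(0)|\le Ct^{2\beta},\qquad |B_2(t)-B_2(0)|\le Ct^{4\gamma}.$$

The first integral in the lemma equals
$$B_1(\varepsilon)B_2(1)+\sum_{j=1}^JB_1(\varepsilon_j)\{B_2(2^{-j})-B_2(2^{1-j})\},$$
and all bandwidths here lie in $[\ell,1]$. If each $B_1(\varepsilon_j)$ is replaced by $B_1(0)$, the sum telescopes. The total error is thus at most
$$C\sum_{j\ge0}\varepsilon_j^{2\beta}2^{-4\gamma j}+C2^{-4\gamma J}\le C\varepsilon^{2\beta},$$
because $2\beta\theta<4\gamma$ and $2^{-J}\le2\varepsilon^{1/\theta}$. ∎

**Proposition 6.4.2.** *There is a constant $A_0\ge1$ such that, if $\operatorname{tr}\Lambda\le h^2$ and $A_0h^{-2\gamma}\le n\le h^{-d/2}$, then*
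$$\mathbf ET_3\ge C^{-1}\operatorname{tr}\Lambda-Ch^\beta\varepsilon^{2\beta},\qquad \operatorname{Var}T_3\le Ch^{2\beta}\varepsilon^{4\beta}.$$
*Under $H_0$, $|\mathbf ET_3|\le Ch^\beta\varepsilon^{2\beta}$.*

*Proof.* We use rescaled units, in which the statistic is $T_3/h$ and $\|f\|_\beta\le C\eta$. Put $\lambda=\operatorname{tr}\Lambda/h\le h$.

**(Step 1): reduction to exact returns.** Let
$$H(x,z,e)=\Gamma[p_{1/2}(\cdot,z)](x)+e\,p_k(x,z).$$
This is $p_k(x,z)$ times the mean of $G_0$ given $X_0=x$, $X_k=z$ and $e_0=e$.

Consider one summand of $T_3$, and shift indices so that $i=0$. Conditioning on $\mathcal B_0$ replaces $F_0$ by $\bar F_0$. For $l\in\mathcal T\cup\{k+2\}$, let $y_l$ be the value of $Y_l$ and put $x_l=y_l-e_l$. By periodicity, $\mathbf ET_3/h$ is the average, over $y_{k+2}$ in a period cell, of
$$\mathbf E\int\Xi\;\mathcal K(y_0-y_p,\,y_{k+1}-y_{p+k+1})\prod_{l\in\mathcal T}\zeta(y_l-y_{k+2})\,\mathrm dy_l .$$
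The expectation is over the seven errors, and
$$\begin{aligned}\Xi={}&\nu(x_0)\,(f(x_0)+e_0)\cdot\{H(x_0,x_k,e_0)\,p_k(x_p,x_{p+k})-p_k(x_0,x_k)\,H(x_p,x_{p+k},e_p)\}\\&\times p_1(x_k,x_{k+1})\,p_1(x_{k+1},x_{k+2})\,p_1(x_{k+2},x_p)\,p_1(x_{p+k},x_{p+k+1}).\end{aligned}$$

Fix the errors and $y_k,y_{k+2},y_{p+k}$. Then $\Xi$ is a sum of $2d$ products $u(y_0)u'(y_p)v(y_{k+1})v'(y_{p+k+1})$. By (10) and Lemma 6.2.1(b),
$$[u]_\beta[u']_\beta\le C(\eta+|e_0|+|e_p|)^2,\qquad [v]_{2\gamma}[v']_{2\gamma}\le C.$$
By Lemma 6.4.1, we may replace $\mathcal K$ by the Dirac mass, with an error of at most $C(\eta^2+\lambda)\varepsilon^{2\beta}$.

**(Step 2): exchanging the two trips.** Now $y_0=y_p=x$ and $y_{k+1}=y_{p+k+1}=y$. Write $z=x_k$, $z'=x_{p+k}$ and $z''=x_{k+2}$. Let $\bar\nu(x)=\mathbf E\nu(x-e_0)$, and let $\langle\cdot\rangle_x$ be the expectation under the tilted error law $\nu(x-e)P(\mathrm de)/\bar\nu(x)$. Consider the following functions of $e$:
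$$\Phi=f(x-e)+e,\qquad H_z=H(x-e,z,e),\qquad \Pi_z=p_k(x-e,z),$$
$$Q=\frac{p_1(z'',x-e)}{\nu(x-e)},\qquad Q_z=\frac{p_1(z,y-e)}{\nu(y-e)},\qquad R=p_1(y-e,z'').$$
The expectation of $\Xi$ over $e_0,e_p,e_{k+1},e_{p+k+1}$ is
$$\bar\nu(x)^2\bar\nu(y)^2\big\{\langle\Phi\cdot H_z\rangle_x\langle\Pi_{z'}Q\rangle_x-\langle\Phi\Pi_z\rangle_x\cdot\langle H_{z'}Q\rangle_x\big\}\langle Q_zR\rangle_y\langle Q_{z'}\rangle_y. \tag{11}$$

Replace each mean of a product in (11) by the product of the means. The result is antisymmetric in $(z,z')$. Its integral is zero, because $(y_k,e_k)$ and $(y_{p+k},e_{p+k})$ are integrated against the same measure. Under $H_0$ the replacement is exact, and the claim under $H_0$ follows.

In general, $\Pi_z,Q,Q_z,R$ are bounded and Lipschitz in $e$. The functions $\Phi$ and $H_z$ have $L^2$ norm $O(\eta+\sqrt\lambda)=o(1)$. All six have variance $O(\lambda)$. Hence each covariance in (11) contributes $o(\lambda)$, except that of $\Phi$ and $H_z$.

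Up to additive constants and errors that are $o(\sqrt\lambda)$ in $L^2$, we have $\Phi=e$ and $H_z=p_k(x,z)e$. The density of the tilted law is $1+O(|e|+\sqrt\lambda)$. By (A3), therefore,
$$\langle\Phi\cdot H_z\rangle_x-\langle\Phi\rangle_x\cdot\langle H_z\rangle_x=\lambda\,p_k(x,z)+o(\lambda).$$
So (11) is the sum of an antisymmetric term, an $o(\lambda)$ term, and $\lambda$ times a nonnegative weight. By (F1), this weight is bounded below when $|y_l-y_{k+2}|\le1$ for all $l$ and the three remaining errors have norm at most one. Thus
$$\mathbf ET_3/h\ge C^{-1}\lambda-C(\eta^2+\lambda)\varepsilon^{2\beta}.$$
If $A_0$ is large, $\varepsilon$ is small enough to absorb the term $\lambda\varepsilon^{2\beta}$. Since $h\eta^2=h^\beta$, the lower bound on the mean follows.

**(Step 3): the variance.** By (F1), $\mathbf E_x[\max_{l\le r}|X_l-x|^2\,p_1(X_r,z)]\le C$. Integrate over the same seven points as in Step 1, with all errors fixed. This gives
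$$\mathbf E\big[|G_0-G_p|^2W_0^2\,\big|\,(e_l)\big]\le C\Big(1+\sum_{l=0}^{p+r}|e_l|^2\Big)\|\mathcal K\|^2_{L^2}.$$
Write $F_i=(F_i-\bar F_i)+\bar F_i$. Apply (3) to the first part of $T_3$ and (2) to the second, using $|\bar F_i|\le C\eta+|e_i|$. We get
$$\operatorname{Var}(T_3/h)\le\frac{C\varepsilon^{-d}}n\Big(1+\frac{\eta^2+\lambda}h\Big)\le\frac{C\varepsilon^{-d}}n=C\eta^4\varepsilon^{4\beta}.\qquad∎$$

### 6.5 A noise-free diffusion that imitates noise

In this subsection and the next, $\delta=(h^2/N)^{1/(4\beta+d)}$. Thus $\rho_n=h/\sqrt n+\delta^{2\beta}$. Put
$$\kappa=\delta^d(n+h^{-d/2})=h^2/(n\delta^{4\beta}).$$

**Proposition 6.5.1.** *Suppose that $\kappa\le1$. For every sufficiently small $a>0$, there are a mixture $P^0$ of laws in $H_0$ and a law $P^1$ in $H_1(a^2\delta^{2\beta}/C)$ whose total variation distance is at most $Ca^2+o(1)$.*

*Proof.* The assumption gives $\delta\le\sqrt h$ and $\delta\le n^{-1/d}$. Hence $h/\sqrt n\le\delta^{2\beta}\le hn^{-2\gamma/d}$, which forces $d\ge4\gamma>4$. Distances between points are taken on the torus.

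**(Step 1): the two laws.** Take a Poisson process on $\mathbf T^d$ with intensity $\delta^{-d}$. Keep the points that have no other point within distance $2\delta$; this is Matérn's thinning [13]. Let $\psi$ be smooth with values in $[0,1]$, equal to $1$ on $[0,1/2]$ and to $0$ on $[3/4,\infty)$. Let $O(t)$ be the rotation by angle $t$ in the first two coordinates. On the ball of radius $\delta$ around each kept point $z$, set
$$\Psi(y)=z+O\big(a\delta^\gamma\psi(|y-z|/\delta)\big)(y-z).$$
Elsewhere set $\Psi(y)=y$.

The map $\Psi$ is a volume-preserving diffeomorphism, and its inverse is obtained by changing $a$ to $-a$. The periodic field $\chi(y)=\Psi(y)-y$ satisfies $|\chi|\le a\delta^\beta$ and $|D^j\chi|\le C_ja\delta^{\beta-j}$. By interpolation, $\|\chi\|_\beta\le Ca$.

The value $\chi(y)$ depends only on the Poisson points within $3\delta$ of $y$. Its law $\mu$ does not depend on $y$, and is symmetric by reflection about $y$. With probability bounded below in terms of $d$, some kept point has $|y-z|\le\delta/2$ while the first two coordinates of $y-z$ have norm at least $\delta/4$. In that case $|\chi(y)|\ge a\delta^\beta/8$. So $\mu$ has second moment at least $a^2\delta^{2\beta}/C$, and it satisfies (A3) for $M\ge M_0(d)$.

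Let $\mathsf B$ be a Brownian motion. In both models $X_0$ is uniform on $[0,1)^d$.

- Under $P^0$, $X=\Psi^{-1}(\mathsf B)$ is observed without noise. Itô's formula gives $\|b\|_s+\|c-I_d\|_\gamma\le Ca$, and $\nu=1$. So (A1) and (A2) hold for every realisation of $\Psi$.
- Under $P^1$, $Y_i=\mathsf B_{ih}-\xi_i$, where the $\xi_i$ are i.i.d. with law $\mu$.

We may replace the data by $Y_0$ modulo $\mathbf Z^d$ and the increments, since $Y_0\in[0,1)^d$ with probability $1-o(1)$. Let $\phi_h$ be the density of $N(0,hI_d)$. Because $\Psi$ preserves volume, both laws have a density of the form
$$\mathbf E\prod_{i=1}^n\phi_h(y_i-y_{i-1}+\xi_i-\xi_{i-1}), \tag{12}$$
where $\xi_i=\chi(y_i)$ under $P^0$.

**(Step 2): comparison of the filters.** Put $\sigma=a\delta^\beta/\sqrt h$, which tends to zero. Let $u_0=1$ and $u_i=1+|y_i-y_{i-1}|/\sqrt h$. Call $i$ a *return* if $y_i$ is within $6\delta$ of an earlier point, and let $\iota_i$ be the indicator of this event. Let $S_i$ be the sum of $u_j$ over those $1\le j\le i$ for which $y_{j-1}$ or $y_j$ is within $6\delta$ of $y_i$.

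For equivalent probability measures, let $D(\pi,\pi')$ be the essential oscillation of $\log(\mathrm d\pi/\mathrm d\pi')$. This metric dominates total variation. Let $\pi^0_i$ and $\pi_i^1$ be the two posterior laws of $\xi_i$ given $y_0,\dots,y_i$, and put $D_i=D(\pi_i^0,\pi_i^1)$. Then $D_0=0$.

The $j$th factor of (12) equals $\phi_h(y_j-y_{j-1})\exp(O(\sigma u_j))$. Under the prior, the factors with $j\le i$ that are not counted in $S_i$ are jointly independent of $\chi(y_i)$. Hence, under $P^0$, the posterior law of $\chi(y_i)$ is within $C\sigma S_i$ of $\mu$ in the metric $D$. This holds whether the posterior uses the first $i-1$ factors or the first $i$. In the same way, $D(\pi_i^1,\mu)\le C\sigma u_i$. It follows that $D_i\le C\sigma S_i$.

If $i$ is not a return, both filters are updated by the same rule:
$$\pi_i(\mathrm d\xi)\propto\mu(\mathrm d\xi)\int\phi_h(y_i-y_{i-1}+\xi-\xi')\,\pi_{i-1}(\mathrm d\xi').$$
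The kernel is the product of a function of $\xi$, a function of $\xi'$, and $e^{\xi\cdot\xi'/h}=1+O(\sigma^2)$. Reweighting two measures by the same function preserves $D$. So in this case $D_i\le C\sigma^2D_{i-1}$.

In all cases $D_i\le D_{i-1}/2+C\sigma S_i\iota_i$, and therefore
$$\sum_iD_i^2\le C\sigma^2\sum_iS_i^2\iota_i. \tag{13}$$

**(Step 3): comparison of the predictive densities.** The conditional density of $y_i$ given the past, under $P^j$, is $\phi_h(y_i-y_{i-1})R_i^j$. Here $R_i^j$ is the mean, under the posterior formed from the first $i-1$ factors, of
$$E_i=\exp\big\{-(y_i-y_{i-1})\cdot(\xi_i-\xi_{i-1})/h-|\xi_i-\xi_{i-1}|^2/(2h)\big\}.$$
For small $\sigma$ we have $E_i\ge C^{-1}e^{-u_i/2}$, $|E_i-1|\le C\sigma e^{u_i}$, and
$$E_i=1-(y_i-y_{i-1})\cdot(\xi_i-\xi_{i-1})/h+O(\sigma^2e^{u_i}). \tag{14}$$

If $i$ is not a return, the posterior law of $(\xi_i,\xi_{i-1})$ is $\mu\otimes\pi^j_{i-1}$. Hence $|R_i^1-R_i^0|\le C\sigma e^{u_i}D_{i-1}$.

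If $i$ is a return, we use (14). Since $\mu$ is centred, Step 2 bounds the posterior mean of $\xi_i/\sqrt h$ by $C\sigma^2S_i$. It bounds that of $\xi_{i-1}/\sqrt h$ by $C(\sigma D_{i-1}+\sigma^2u_{i-1})$. So in both cases
$$|R_i^1-R_i^0|\le Ce^{u_i}\{\sigma D_{i-1}+\sigma^2(u_{i-1}+S_i)\iota_i\}.$$

Under $P^1$, we have $u_i\le\tilde u_i:=2+|\mathsf B_{ih}-\mathsf B_{(i-1)h}|/\sqrt h$, and $\tilde u_i$ is independent of $D_{i-1}$. Apply the chain rule for the Kullback–Leibler divergence, bound each term by the $\chi^2$ divergence, and use (13):
$$\mathrm{KL}(P^1\|P^0)\le\sum_i\mathbf E^1\frac{(R_i^1-R_i^0)^2}{R_i^0R_i^1}\le C\sigma^4\sum_i\mathbf E^1\big[e^{3u_i}(u_{i-1}+S_i)^2\iota_i\big]. \tag{15}$$

**(Step 4): counting the returns.** For $j<i$, let $\Omega_j$ be the event that $\mathsf B_{jh}$ is within $8\delta$ of $\mathsf B_{ih}$. Then
$$(u_{i-1}+S_i)\iota_i\le\sum_{j<i}\mathbf 1_{\Omega_j}(u_{i-1}+u_i+u_j+u_{j+1}).$$
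After squaring, the $i$th term of (15) is at most a sum over $j,j'<i$. Each summand is the expectation of $\mathbf 1_{\Omega_j\cap\Omega_{j'}}$ times a product of at most six factors $Ce^{C\tilde u_l}$. Such factors are absorbed, at the cost of a constant, by doubling the variances of the corresponding Gaussian increments.

For the resulting random walk, an increment over $l$ steps lies within $16\delta$ of $\mathbf Z^d$ with probability at most $C\delta^d(1+(lh)^{-d/2})$. Since $d\ge3$, these bounds sum over $l\le n$ to at most $C\kappa$. So the terms with $j=j'$ contribute at most $C\kappa$. By independence of increments, the terms with $j\ne j'$ contribute at most $C\kappa^2$. Therefore
$$\mathrm{KL}(P^1\|P^0)\le C\sigma^4n\kappa=Ca^4.$$
Pinsker's inequality completes the proof. ∎

### 6.6 Proofs of results in Section 3.1

*Proof of Theorem 3.1.1.* We begin with the upper bound. In case (i), $h^\beta\le Ch/\sqrt n$. By Proposition 6.3.1 and Chebyshev's inequality, the sum of the two error probabilities is at most $C/A+o(1)$ for large $A$.

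In cases (ii) and (iii), Proposition 6.3.1 gives
$$\sup_{H_0}P(T_1\ge h^2/2)+\sup_{H_1(h^2)}P(T_1<h^2/2)\le C\{(nh^2)^{-1}+h^{2s}\}\to0. \tag{16}$$
It remains to treat $\operatorname{tr}\Lambda\le h^2$. In case (ii), $N\asymp n^2$, so the bandwidth of $T_2$ is of order $\delta$. In case (iii), $N\asymp nh^{-d/2}$, so $\sqrt h\,\varepsilon\asymp\delta$. By Propositions 6.3.3 and 6.4.2, the statistic $T$ used by the test satisfies
$$\operatorname{Var}T\le C\rho_n^2,\qquad \mathbf ET\ge C^{-1}\operatorname{tr}\Lambda-C\rho_n,$$
and $|\mathbf ET|\le C\rho_n$ under $H_0$. Chebyshev's inequality again gives a risk of at most $C/A+o(1)$.

For the lower bound, suppose first that $\kappa\le1$. Then $\rho_n\le2\delta^{2\beta}$, and Proposition 6.5.1 gives
$$\mathcal R_n(a^2\rho_n/C)\ge1-Ca^2-o(1). \tag{17}$$

If $\kappa>1$, then $\rho_n\le2h/\sqrt n$. Compare a Brownian motion without noise to one with Gaussian noise of covariance $a^2hn^{-1/2}I_d$. As before, reduce the data to $Y_0$ modulo $\mathbf Z^d$, which is uniform, and the increments, which are independent of it. In each coordinate the increments have covariance $hI_n$ or $h(I_n+a^2n^{-1/2}\Sigma)$, where $\Sigma$ has spectrum in $[0,4]$. The divergence is thus at most $Ca^4$, and (17) holds again. Let $a\to0$. ∎

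*Proof of Corollary 3.1.2.* We have $\rho_n=(1+\kappa^{-1/2})h/\sqrt n$ and
$$\kappa^{4\beta+d}\asymp n^{4\beta-d}h^{2d}+(nh^{2\gamma})^{-d}.$$
This gives the first claim. If $d\le4\gamma$ and $nh^{2\gamma}\ge1$, then $n^{4\beta-d}h^{2d}\ge(nh^{2\gamma})^4\ge1$. If $d>4\gamma$ and $h=n^{-2/d}$, both terms tend to zero. ∎

### 6.7 Proofs of results in Section 3.2

**Lemma 6.7.1.** *Under $H_0$, let $\varphi$ be continuous and periodic. The centred average of $F_i\cdot G_i\,\varphi(Y_i)$ over $m$ consecutive indices, multiplied by $\sqrt m/h$, converges in law to $N(0,v_r\,\nu(\varphi^2\operatorname{tr}c^2))$ as $h\to0$ and $mh\to\infty$.*

*Proof.* By (2), (3) and (6), the last two terms of (7) are negligible. With $a_l=(-1)^l\binom{r-1}l$, we have
$$F_i=\sum_{l=0}^{r-1}a_l\Delta_{i-1-l}Y,\qquad G_i=-\sum_{l=0}^{r-1}a_l\Delta_{i+l}Y.$$
Let $\Delta_jw=w_{(j+1)h}-w_{jh}$ and $C_j=(\varphi c)(X_{(j-2r)h})$. Then $F_i\cdot(G_i-\bar G_i)\varphi(Y_i)$ differs by $o(h)$ in $L^2$ from
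$$-\sum_{l,l'}a_la_{l'}(\Delta_{i-1-l'}w)^TC_{i+l}\,\Delta_{i+l}w .$$
Both variables are centred given $\mathcal F_i$, so (3) allows us to replace the first by the second. Collect terms according to $j=i+l$. Apart from a bounded number of boundary terms, we obtain a sum of the martingale differences
$$-\sum_{l=0}^{2r-2}(-1)^l\binom{2r-2}l(\Delta_{j-1-l}w)^TC_j\,\Delta_jw .$$
They have variance $h^2v_r\,\nu(\varphi^2\operatorname{tr}c^2)$ and fourth moment $O(h^4)$. Their conditional variances obey the law of large numbers by (2). The martingale central limit theorem gives the result. ∎

*Proof of Theorem 3.2.1.* By passing to subsequences, we may treat the two cases in the definition of $Z_n$ separately.

Suppose that $n\le h^{-\tau}$. Then $h^\beta=o(h/\sqrt n)$. Under $H_0$, $|\mathbf ET_1|\le Ch^\beta$, and $V_1/h^2\to\nu(\operatorname{tr}c^2)$ in probability by (2). Lemma 6.7.1 with $\varphi=1$ gives the null limit. Under the alternatives, $T_1/\operatorname{tr}\Lambda_n\to1$ in probability by Proposition 6.3.1, and $\mathbf EV_1\le C(h+\operatorname{tr}\Lambda_n)^2$. Hence $Z_n\to\infty$ in probability.

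Suppose that $n>h^{-\tau}$, and let $\delta$ be the bandwidth of $T_2$. Since $nh^2\to\infty$, (16) holds. We may thus assume $\operatorname{tr}\Lambda_n\le h^2$ and disregard the extra rejection rule. Moreover,
$$(n\delta^d)^{4\beta+d}=n^{4\beta-d}h^{2d}\ge(nh^{d/2})^4\to\infty .$$
It follows that $\delta^{2\beta}=o(h/\sqrt n)$, and that the right side of (8) tends to zero.

Under $H_0$, therefore, $\hat\nu\to\nu$ in mean square in $L^2(\mathbf T^d)$. The bounds in the proof of Proposition 6.3.3 show that $\mathbf ET_2$ is $o(h/\sqrt n)$. They also show that the following are $o_P(h/\sqrt n)$: the centred sum over $a$ in (9), the variable $(\mu_1'-\mathbf E\mu_1')(K_\delta*\mathbf E\mu_{F\cdot G})$, and the variable $(\mu_{F\cdot G}-\mathbf E\mu_{F\cdot G})(\hat\nu-\nu)$. The same holds with the blocks exchanged. Hence
$$2T_2=(\mu_{F\cdot G}-\mathbf E\mu_{F\cdot G})(\nu)+(\mu'_{F\cdot G}-\mathbf E\mu'_{F\cdot G})(\nu)+o_P(h/\sqrt n).$$
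Replacing $\hat\nu$ by $\nu$ in $V_2$ changes it by $o(h^2)$ in $L^1$. So $V_2/h^2\to\nu(\nu^2\operatorname{tr}c^2)$ in probability by (2). Lemma 6.7.1 with $\varphi=\nu$, applied to each block, gives $Z_n\to N(0,1)$ in law.

Under the alternatives, Proposition 6.3.3 gives $T_2\ge C^{-1}\operatorname{tr}\Lambda_n-O_P(h/\sqrt n)$. Also $\mathbf EV_2\le Ch^2\,\mathbf E\|\hat\nu\|_{L^2}^2\le Ch^2$. Hence $Z_n\to\infty$ in probability. ∎
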